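\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Dbar}{\overline{\mathbb{D}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Lyapunov Stability Is Undecidable for Fornasini--Marchesini\\
Systems on Cones with Two Oblique Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
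We consider the linear Fornasini--Marchesini recurrence, with constant matrix
coefficients and bounded boundary data, on a rational polyhedral cone inside
the positive orthant. On the orthant, Bourget and McMillen proved that
Pringsheim attractivity implies Lyapunov stability. We show that on every
other such cone the implication fails for some coefficients. Our main result
is that, if at least two walls of the cone lie in no coordinate hyperplane,
then Lyapunov stability is undecidable, and so is radial attractivity for
vanishing data. This happens already with two discrete directions, for
matrices of one fixed large size that depend affinely on two rational
parameters. The proof makes repeated reflections between two walls perform
integer arithmetic. In contrast, on every planar sector Pringsheim
attractivity has an exact spectral test and is decidable. In any dimension,
Pringsheim asymptotic stability is decidable if and only if no two walls meet
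inside the open orthant.
\end{abstract}

\section{Introduction}
Whether a linear difference equation with constant coefficients is stable can
be read off from a Jordan form. Much of the stability theory of
multidimensional systems is a search for a comparable finite test when there
are several independent indices. The answer is known to depend on the space of
boundary data and on the mode of convergence. We show that the very existence
of a test depends on where the boundary lies.

The standard model is the Fornasini--Marchesini (FM) recurrence
\cite{FM1978}. On the positive orthant, Bourget and McMillen
\cite{BMattr} proved that attractivity for bounded data, in the sense of
Pringsheim, implies Lyapunov stability. By their spectral criterion
\cite{BMspectral}, attractivity is then equivalent to a determinant condition
on the closed polydisk. Lyapunov stability alone is more delicate, and so is
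the radial attractivity for vanishing data studied by Bachelier et al.\
\cite{Bachelier}. For two directions, \cite{BMwiener} expresses Lyapunov
stability through Wiener norms and gives an algebraic classification for
$2\times2$ matrices, and \cite{BMboundary} characterizes radial attractivity
among Lyapunov stable systems.

We keep the recurrence and replace the orthant by a rational polyhedral
subcone. Such domains arise, after a change of variables, from recursions on
the orthant whose stencil points partly forward. For instance,
\begin{equation}\label{eq:quadrant}
 x_{i,j}=A_1x_{i-1,j+1}+A_2x_{i+1,j-2},\qquad i,j\ge1,
\end{equation}
is an FM system on a planar sector. Recurrences of this kind were studied by
Bousquet-M\'elou and Petkov\v{s}ek \cite{BP2000,BP2003}, who showed that their
generating functions need not be D-finite. Call a wall of the cone
\emph{oblique} if it lies in no coordinate hyperplane. Our main result,
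Theorem~\ref{thm:main}, is
\begin{equation}\label{eq:aim}
 \text{two oblique walls}\quad\Longrightarrow\quad
 \text{Lyapunov stability is undecidable.}
\end{equation}
The same holds for radial attractivity, and both statements hold for rational
matrices of one fixed size, which depends on the cone. In particular, no
algorithm decides whether all solutions of \eqref{eq:quadrant} with bounded
data are bounded, and no algebraic classification like that of
\cite{BMwiener} exists for \eqref{eq:quadrant} once the matrices are large
enough.

We also determine how much of the Pringsheim theory survives. Attractivity
implies Lyapunov stability for all coefficients only on the orthant
(Theorem~\ref{thm:implication}). On planar sectors it is nevertheless
decidable, by an exact spectral test (Theorem~\ref{thm:planar}). In any
dimension, asymptotic stability is decidable precisely when no two walls meet
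inside the open orthant (Theorem~\ref{thm:classification}).

Stability is known to be undecidable for switched linear systems \cite{BT},
for constrained random walks \cite{Gamarnik2002}, and for Skorokhod problems
\cite{GK}. In those models the dynamics switch, or change at the boundary. We
know of no earlier result of this type for a single linear
constant-coefficient recurrence in two independent variables. Several of our
tools are borrowed. Storing counters as prime exponents goes back to Minsky
\cite{Minsky} and Conway \cite{Conway}, and a randomly restarted counter
machine appears in Gamarnik \cite{Gamarnik2007}. Lemma~\ref{lem:realize}
adapts the usual linear realization of noncommutative polynomials
\cite{Schutzenberger}. The positive results use normal modes \cite{GKS},
limit operators \cite{RRS}, and the passage to lower-dimensional subsystems
from \cite{BMattr}.

\section{Model and spectral preliminaries}\label{sec:prelim}

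Write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and
$\abs\alpha=\sum_k\alpha_k$. The space $\C^n$ carries the maximum norm, and
$C$ denotes constants that may change from line to line. A \emph{cone} is a
rational polyhedral cone $\cone\subset[0,\infty)^m$ with nonempty interior.
We describe it by irredundant inequalities $\ell_j\ge0$, where each linear
form $\ell_j$ has coprime integer coefficients. The facet
$\cone\cap\{\ell_j=0\}$ is the $j$th \emph{wall}. It is oblique exactly when
it meets the open orthant, and then its relative interior contains a vector of
$\N^m$. Only the orthant has no oblique wall. Put
\[
 d(\alpha)=\min_j\ell_j(\alpha),\qquad
 \Omega=\{\alpha\in\Z^m:d(\alpha)>0\}\subset\N^m,\qquad
 \Lambda=\max_j\sum_k\abs{\ell_j(e_k)}.
\]
We call $d(\alpha)$ the \emph{depth} of $\alpha$. For
$A_1,\ldots,A_m\in M_n(\C)$, the FM system on $\cone$ is
\begin{equation}\label{eq:FM}
 x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k}\quad(\alpha\in\Omega),
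 \qquad x_\beta=\xi_\beta\quad(\beta\in\partial\Omega),
\end{equation}
where $\partial\Omega$ consists of the points $\alpha-e_k\notin\Omega$ with
$\alpha\in\Omega$. Induction on $\abs\alpha$ gives a unique solution
$x_\alpha=L_\alpha\xi$, and each $L_\alpha$ reads finitely many boundary
values. Operator norms refer to the supremum norm.

\begin{defn}
The system \eqref{eq:FM} is \emph{Lyapunov stable} if
$\sup_{\alpha\in\Omega}\norm{L_\alpha}<\infty$. It is \emph{attractive} (in
the Pringsheim sense) if $x_\alpha\to0$ as $d(\alpha)\to\infty$ for every
bounded $\xi$, and \emph{asymptotically stable} if it has both properties. It
is \emph{radially attractive} if $x_\alpha\to0$ as $\abs\alpha\to\infty$ for
every $\xi\in c_0(\partial\Omega)$. It is \emph{structurally stable} if
$\det(I-\sum_kz_kA_k)\ne0$ on $\Dbar^m$.
\end{defn}

By uniform boundedness, Lyapunov stability means that all bounded data give
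bounded solutions. Uniform boundedness on $c_0$ shows that radial attractivity
implies Lyapunov stability, as in \cite{BMboundary}. Our starting point is the
following theorem.

\begin{theo}[Bourget--McMillen \cite{BMattr,BMspectral}]\label{thm:BM}
On the orthant, attractivity implies Lyapunov stability and is equivalent to
structural stability.
\end{theo}

A property is \emph{decidable on $\cone$} if some algorithm determines whether
it holds, given matrices of any size whose entries have rational real and
imaginary parts. A \emph{first-order} statement is one built from polynomial
equations and inequalities with rational coefficients, logical connectives,
and quantifiers over $\R$. Tarski's theorem \cite{Tarski} says that the truth
of such statements is decidable. Structural stability is an example.

For an array $y$ on $\Omega$, let $(V_ky)_\alpha=y_{\alpha-e_k}$ if
$\alpha-e_k\in\Omega$, and $(V_ky)_\alpha=0$ otherwise. Set
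$T=\sum_kA_kV_k$, acting on $\ell^\infty(\Omega;\C^n)$, and let
$\norm{T^t}_\alpha$ be the norm of $f\mapsto(T^tf)_\alpha$. Let $W_\beta$ be
the Taylor coefficients of $(I-\sum_kz_kA_k)^{-1}$. Under structural stability
they decay exponentially, by Cauchy's estimates.

\begin{lem}[Consequences of attractivity]\label{lem:basic}
An attractive system is structurally stable, has $\norm{L_\alpha}\to0$ as
$d(\alpha)\to\infty$, and satisfies
\begin{equation}\label{eq:green}
 \sum_{t\ge0}\norm{T^t}_\alpha\le C(1+\norm{L_\alpha})
 \qquad(\alpha\in\Omega).
\end{equation}
A system is asymptotically stable if and only if $\rho(T)<1$.
\end{lem}

\begin{proof}
Assume attractivity. Along any sequence with $d(\alpha)\to\infty$, the rows of
$L_\alpha$ tend to zero weakly in $\ell^1$, hence in norm by Schur's theorem.
Fix $\alpha$ with $\norm{L_\alpha}<1$. If $c=\sum_kz_kA_kc$ with
$z\in\Dbar^m$, then $x_\beta=z^{\alpha-\beta}c$ satisfies the recurrence at
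all $\beta\le\alpha$, and only these points influence $x_\alpha$. Thus
$\norm c\le\norm{L_\alpha}\norm c$ and $c=0$.

Given a bounded $f$ on $\Omega$, extend it by zero and put
$g_\alpha=\sum_\beta W_\beta f_{\alpha-\beta}$. Then
$\norm g_\infty\le C\norm f_\infty$ and
$g_\alpha=\sum_kA_kg_{\alpha-e_k}+f_\alpha$. Subtracting the solution of
\eqref{eq:FM} with data $g|_{\partial\Omega}$ leaves the solution
$\sum_tT^tf$ of $y=Ty+f$; this sum is finite at each point. Its value at
$\alpha$ is therefore at most $C(1+\norm{L_\alpha})\norm f_\infty$. The terms
$(T^tf)_\alpha$ read $f$ on disjoint sets, so \eqref{eq:green} follows.

If the system is also Lyapunov stable, \eqref{eq:green} makes
$\sum_t\lambda^tT^t$ a bounded inverse of $I-\lambda T$ for
$\abs\lambda\le1$, so $\rho(T)<1$. Conversely, let $\rho(T)<1$. We have
$x=\sum_tT^tf$ with $\norm f_\infty\le C\norm\xi_\infty$ and $f$ supported at
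depth at most $\Lambda$. The series converges geometrically, and its terms
with $t<d(\alpha)/\Lambda-1$ vanish at $\alpha$.
\end{proof}

\section{Oblique walls and counter machines}\label{sec:tools}

The operators $V_k$ commute on the orthant. Near an oblique wall they do not,
and this lets a recurrence with constant coefficients locate the wall.

\begin{ex}[A hidden instability]
On $\Omega=\{i>j>0\}$ consider the state $x=(y,y',y'')$ with
\[
 y'_{i,j}=y_{i-1,j},\qquad y''_{i,j}=y_{i,j-1},\qquad
 y_{i,j}=2y'_{i,j-1}-2y''_{i-1,j}.
\]
At depth at least $2$ the last two terms cancel. Hence every solution vanishes
at depth at least $3$, and the system is attractive. But the constant datum
$(0,0,-1)$ gives $y_{2,1}=2$ and $y_{j+1,j}=2y_{j,j-1}+2$ for $j\ge2$.
\end{ex}

To exploit this systematically, let $w=k_1\cdots k_p$ be a word in the letters
$1,\ldots,m$. Put $V_w=V_{k_1}\cdots V_{k_p}$ and
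$[w]=e_{k_1}+\cdots+e_{k_p}$. Let $D_j(w)$ be the maximum of $\ell_j([w'])$
over the prefixes $w'$ of $w$, the empty one included. Then
\begin{equation}\label{eq:word}
 (V_wy)_\alpha=
 \begin{cases}
 y_{\alpha-[w]}&\text{if }\ell_j(\alpha)>D_j(w)\text{ for all }j,\\
 0&\text{otherwise.}
 \end{cases}
\end{equation}
We say that an array depends \emph{locally} on others if its value at $\alpha$
is a linear combination, with uniformly bounded coefficients, of their values
within a fixed distance of $\alpha$. An array on $\Omega$ that depends locally
on $\xi$ is supported at bounded depth.

\begin{lem}[Realization]\label{lem:realize}
Let $P=\sum_wP_wV_w$ be a finite sum over nonempty words, with
$P_w\in M_q(\C)$. Let $\eta\in\{0,1\}^q$ and $R\in\N$. There is an FM system
whose state $x$ has a component $y\in\C^q$ such that:
\begin{enumerate}
\item[(i)] $y=Py+f$, where $f$ depends locally on $\xi$, and $x$ depends
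locally on $y$ and $\xi$;
\item[(ii)] for one constant datum, $f=\varphi\eta$ with $\varphi\ge0$, and
$\varphi\ge1$ at depth at most $R$.
\end{enumerate}
Each entry of its matrices is $0$, $1$, or an entry of some $P_w$, in a
pattern that does not depend on the values of these entries.
\end{lem}

\begin{proof}
Take a component $y^w\in\C^q$ for each word $w$ shorter than the longest word
in $P$, with $y$ corresponding to the empty word. Add scalar components
$\varphi^0,\ldots,\varphi^R$. The equations are
\begin{gather*}
 y^{kw}_\alpha=y^w_{\alpha-e_k},\qquad \varphi^0_\alpha=0,\qquad
 \varphi^{s+1}_\alpha=\sum_k\varphi^s_{\alpha-e_k},\\
 y_\alpha=\sum_k\Bigl(\sum_wP_{kw}\,y^w_{\alpha-e_k}
          +\varphi^R_{\alpha-e_k}\eta\Bigr).
\end{gather*}
If the backward path $kw$ from $\alpha$ stays in $\Omega$, then
$y^w_{\alpha-e_k}=(V_{kw}y)_\alpha$. Otherwise $y^w_{\alpha-e_k}$ is a nearby
boundary value and $(V_{kw}y)_\alpha=0$. This proves (i). For (ii), give all
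$y^w$ the boundary value $0$ and all $\varphi^s$ the boundary value $1$. Each
$\ell_j$ has a positive coefficient, so from any point some backward step
lowers the depth. By induction, $\varphi^s\ge0$ everywhere and
$\varphi^s\ge1$ at depth at most $s$.
\end{proof}

\begin{lem}[Detection of walls]\label{lem:detect}
Let $r\in\{1,2\}$, and let $v\in\N^m$ satisfy $\ell_i(v)=0$ for $i\le r$ and
$\ell_j(v)>0$ for $j>r$. Let $h\in\N$ and $u_1,\ldots,u_r\in\Z^m$ satisfy
$\ell_i(u_i)=h$ and $\ell_i(u_{i'})=0$ for distinct $i,i'\le r$. Given $B$,
there are integers $M,R_i\ge B$ and $\epsilon_j\ge0$, and words $w_\sigma$
$(\sigma\in\{0,1\}^r)$ with $[w_\sigma]=Mv$, with the following property.
Writing $\beta=\alpha-Mv$, we have $(V_{w_\sigma}y)_\alpha=y_\beta$ if
\[
 \ell_i(\beta)>R_i+\sigma_ih\quad(i\le r),\qquad
 \ell_j(\beta)>\epsilon_j\quad(j>r),
\]
and $(V_{w_\sigma}y)_\alpha=0$ otherwise.
\end{lem}

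\begin{proof}
Choose $L\in\N$ with $Lv\pm u_i\in\N^m$, and words with $[\omega]=v$ and
$[\omega_i^\pm]=Lv\pm u_i$. For $s\ge1$ the word
$\tau_{i,s}=(\omega_i^+)^s(\omega_i^-)^s$ satisfies
\[
 [\tau_{i,s}]=2sLv,\qquad D_i(\tau_{i,s})=D_i(\tau_{i,1})+(s-1)h,
\]
while $D_i(\tau_{i',s})$ does not depend on $s$ for distinct $i,i'\le r$. Fix
$s$ so large that $R_i:=D_i(\tau_{i,s})$ exceeds $B$, $D_i(\omega)$ and
$D_i(\tau_{i',1})$. Let $w_\sigma$ be
$\tau_{1,s+\sigma_1}\cdots\tau_{r,s+\sigma_r}$, followed by as many copies of
$\omega$ as make $[w_\sigma]=Mv$. Then $D_i(w_\sigma)=R_i+\sigma_ih$ for
$i\le r$. If $j>r$ and $M$ is large, the maximum defining $D_j(w_\sigma)$ is
attained in the last copy of $\omega$. It equals $M\ell_j(v)+\epsilon_j$, with
$\epsilon_j=D_j(\omega)-\ell_j(v)\ge0$. Now apply \eqref{eq:word}.
\end{proof}

For $r=1$, the difference $Z=V_{w_0}-V_{w_1}$ reads only from a slab along the
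wall:
\begin{equation}\label{eq:Z}
 (Zy)_\alpha=(1_\Gamma y)_{\alpha-Mv},\qquad
 \Gamma=\{R_1<\ell_1\le R_1+h,\ \ \ell_j>\epsilon_j\ (j\ne1)\}\subset\Omega.
\end{equation}

\begin{theo}\label{thm:implication}
Attractivity implies Lyapunov stability for all FM systems on $\cone$ if and
only if $\cone$ is the orthant.
\end{theo}

\begin{proof}
The orthant is covered by Theorem~\ref{thm:BM}. Otherwise we may assume that
wall $1$ is oblique. Form \eqref{eq:Z} with $h=1$, and apply
Lemma~\ref{lem:realize} with $P=2Z$, $\eta=1$ and $R=R_1+1$. Both $Py$ and $f$
are supported at bounded depth, hence so is $x$, and the system is attractive.
For the datum in (ii), $y_\beta\ge1$ and $y_{\beta+Mv}\ge2y_\beta$ on the
nonempty set $\Gamma$. Since $\Gamma+v\subset\Gamma$, the solution is
unbounded.
\end{proof}

We next isolate the undecidable problem to be embedded. For $a\in\N_0^2$, let
$\sigma(a)\in\{0,1\}^2$ mark the positive entries of $a$. A \emph{counter
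kernel} is an operator on $\ell^\infty(\N_0^2;\C^Q)$, with $Q$ a finite set,
of the form
\begin{equation}\label{eq:kernel}
 (KY)(a)=\sum_{\delta\in\{0,\pm e_1,\pm e_2\}}K_{\sigma(a),\delta}\,Y(a+\delta).
\end{equation}
Here the matrices $K_{\sigma,\delta}$ have nonnegative entries, and the term
$\delta=-e_i$ is omitted when $\sigma_i=0$. Let $\one$ denote the vector or
array all of whose entries are $1$, and let $\one_0$ equal $\one$ at $a=0$ and
vanish elsewhere.

\begin{lem}[An undecidable family]\label{lem:machine}
There are an undecidable set $H\subset\N$, a computable sequence
$\theta^{(N)}\in\Q^2$, and matrices $K_{\sigma,\delta}(\theta)$ of fixed size,
affine in $\theta\in\R^2$ with rational coefficients, such that
\eqref{eq:kernel} is a counter kernel at each $\theta=\theta^{(N)}$ and:
\begin{enumerate}
\item[(i)] if $N\in H$, then $\norm{K^t}$ decays exponentially;
\item[(ii)] if $N\notin H$, then $\sum_t(K^t\one_0)(a)$ has an infinite
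component for every $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N_1,N_2,\ldots$ be a computable enumeration of an undecidable subset of
$\N$, and let $H$ be the set of $N$ such that $N=N_k$ for some $k\ge N$. Since
the finitely many $k<N$ can be checked directly, $H$ is undecidable. The
infinite word
\[
 \prod_{k\ge1}\Bigl(\mathsf r\prod_{1\le j\le k,\ j\ne N_k}
      (\mathsf f\,\mathsf h^j)^2\ \mathsf o\Bigr)
\]
in four letters is computable. By the universality of two-counter machines
\cite[Ch.~14]{Minsky}, it is printed by a deterministic machine with finitely
many control states and two counters, started with both counters empty. Each
step is determined by the control state and by $\sigma(a)$, changes at most
one counter by one unit, and prints at most one letter. Let $t_k$ be the step
at which the $k$th $\mathsf o$ is printed.

Enlarge the state by a sign $\varepsilon$ and a flag in $\{1,2\}$, which do
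not influence the machine. The letter $\mathsf r$ sets $\varepsilon=1$. The
letter $\mathsf f$ draws the flag uniformly and, if the flag is $2$,
multiplies $\varepsilon$ by an independent random sign of mean $-\theta_1$.
The letter $\mathsf h$, if the flag is $1$, multiplies $\varepsilon$ by an
independent random sign of mean $1/2$. At step $t_k$ the mean of $\varepsilon$
is then
\[
 \pi_k(\theta_1)=\prod_{1\le j\le k,\ j\ne N_k}
       \Bigl(\frac{2^{-j}-\theta_1}{2}\Bigr)^2.
\]

Now let each step be executed only with probability $1/4$. Otherwise the run
is interrupted. An interrupted run passes to a new state $*$ with probability
$1/2$, or with probability $1/2-\varepsilon/4$ if the pending step would have
printed $\mathsf o$. With the remaining probability it is killed. In state $*$
the counters are emptied, one unit per step. From $(*,0)$ the process returns
to the initial configuration with weight $\theta_2$, and a new \emph{round}
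begins. Let $\Pi$ be the resulting weighted transition kernel. The total
weight of the rounds leading from the initial configuration back to itself is
\[
 \vartheta=\theta_2\Bigl(\frac12-\sum_{k\ge1}c_k\pi_k(\theta_1)\Bigr),
 \qquad c_k=3\cdot4^{-t_k-1},\qquad \sum_kc_k\le\frac14.
\]
Define $\theta^{(N)}$ by
\[
 \theta_1=2^{-N},\qquad
 \theta_2=\Bigl(\frac12-\sum_{k<N}c_k\pi_k(2^{-N})\Bigr)^{-1}\in[2,4].
\]
For $k\ge N$, the number $\pi_k(2^{-N})$ is positive if $N_k=N$ and zero
otherwise. Hence $\vartheta<1$ if $N\in H$, and $\vartheta=1$ if $N\notin H$.

Put $\phi(a)=2^{a_1+a_2}$ and $K=\phi^{-1}\Pi\phi$. This is a counter kernel,
affine in $\theta$. The sum of $\phi$ along an emptying phase is at most twice
its first term. A run lasts $t$ further steps with probability $4^{-t}$, and
$\phi$ grows by a factor of at most $2^t$ meanwhile. So, from any
configuration, the expected sum of $\phi$ up to the end of the current round
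is at most $3\sum_t2^{-t}\phi=6\phi$. If $\vartheta<1$, it follows that
\[
 \one\le G:=\sum_tK^t\one\le\Bigl(6+\frac{24}{1-\vartheta}\Bigr)\one.
\]
Then $KG=G-\one\le(1-1/\norm G_\infty)G$, which gives (i). If $\vartheta=1$,
the paths from $(*,a)$ to the initial configuration have infinite total
weight, which gives (ii).
\end{proof}

\section{Main result}\label{sec:main}

A signal that crosses from one wall to another along a straight line
multiplies its position along the wall by a rational number, determined by its
slope. We store two counters in the exponents of $2$ and $3$ in this position.
Traced backward, signals always approach the vertex, so each crossing must
also divide the position by a large number. A power of $5$ serves this
purpose. We keep the notation $H$ and $\theta^{(N)}$ of
Lemma~\ref{lem:machine}.

\begin{theo}\label{thm:main}
Let $\cone$ have at least two oblique walls. There are matrices
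$A_1(\theta),\ldots,A_m(\theta)$ of fixed size, affine in $\theta\in\R^2$ with
rational coefficients, such that at $\theta=\theta^{(N)}$ the system
\eqref{eq:FM} is Lyapunov stable and radially attractive if $N\in H$, and has
neither property if $N\notin H$. Hence both properties are undecidable on
$\cone$.
\end{theo}

\begin{proof}
\emph{Step 1: coordinates.}
Let walls $1$ and $2$ be oblique, and choose $v_1,v_2\in\N^m$ in their
relative interiors. Thus $\ell_i(v_i)=0$ and $\ell_j(v_i)>0$ for $j\ne i$. Put
$h_1=\ell_1(v_2)$ and $h_2=\ell_2(v_1)$. Applying \eqref{eq:Z} to each wall
separately, with width $h_i$, we obtain
\[
 (Z_iy)_\alpha=(1_{\Gamma_i}y)_{\alpha-M_iv_i},\qquad
 \Gamma_i=\{R_i<\ell_i\le R_i+h_i,\ \ \ell_j>\epsilon_{ij}\ (j\ne i)\},
\]
with $M_i,R_i\ge\Lambda$. Define
\[
 p(\alpha)=\Bigl\lfloor\frac{\ell_1(\alpha)-R_1-1}{h_1}\Bigr\rfloor,\qquad
 q(\alpha)=\Bigl\lfloor\frac{\ell_2(\alpha)-R_2-1}{h_2}\Bigr\rfloor.
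\]
Adding $v_2$ to $\alpha$ adds $(1,0)$ to $(p,q)$, and adding $v_1$ adds
$(0,1)$. So $(p,q)$ identifies each coset of $\Z v_1+\Z v_2$ with $\Z^2$. We
have $p=0$ on $\Gamma_1$ and $q=0$ on $\Gamma_2$, while $p\ge-R_1$ and
$q\ge-R_2$ on $\Omega$.

\medskip\noindent\emph{Step 2: one crossing.}
For $g\in\N^m$, form a word by listing each letter $k$ at the times $i/g_k$,
$1\le i\le g_k$, in increasing order of time. Let $S_g$ be the operator of
this word. Its prefixes stay within distance $1$ of the segment $[0,g]$ in the
maximum norm. Since $d$ is concave,
\begin{equation}\label{eq:straight}
 (S_gy)_\alpha=y_{\alpha-g}
 \quad\text{whenever }d(\alpha)>\Lambda\text{ and }d(\alpha-g)>\Lambda.
\end{equation}
Call $g=bv_2-cv_1$, with $b,c\in\N$, \emph{admissible} if $g\in\N^m$ and
$\ell_j(g)>0$ for all $j\ne2$. This holds whenever $c/b$ is small enough. Note
that $\ell_2(g)<0$. For such a $g$, take $s_0\ge\Lambda$ with
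$s_0g-M_1v_1\in\N^m$, put $J_g=S_{s_0g-M_1v_1}Z_1$, and consider
\begin{equation}\label{eq:ray}
 y^g=S_gy^g+J_gy+f^g,
 \qquad\text{that is,}\qquad y^g=\sum_{s\ge0}S_g^s(J_gy+f^g),
\end{equation}
where $f^g$ is supported at bounded depth. We claim the following.
\begin{enumerate}
\item[(a)] For each $\alpha\in\Omega$, the value $y^g_\alpha$ is the sum of
$f^g_\alpha$, of a bounded number of further values of $f^g$ on $\alpha-\N g$,
and of at most one term $y_\beta$ with $\beta\in\Gamma_1\cap(\alpha-\N g)$.
\item[(b)] Suppose that $\alpha\in\Gamma_2$ and $p(\alpha)=\nu\ge s_0b$. Then
the last term is present exactly when $b\mid\nu$ and the point
$\beta=(0,c\nu/b)$ of the same coset lies in $\Gamma_1$.
\end{enumerate}
Indeed, no $\ell_j(g)$ vanishes, so $\alpha-\N g$ contains a bounded number of
points of the support of $f^g$. Also $(S_g^sJ_gy)_\alpha$ is either $0$ or
$y_\beta$, with $\beta=\alpha-(s+s_0)g\in\Gamma_1$. The latter requires
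$p(\alpha)=(s+s_0)b$. This proves (a) and the necessity in (b). For
sufficiency, by \eqref{eq:straight} we need only check that $\beta+M_1v_1$ and
the points $\beta+sg$, $s_0\le s\le\nu/b$, have depth greater than $\Lambda$.
At $\beta+M_1v_1$ we have $\ell_1>R_1$, and $\ell_j>M_1$ for $j\ne1$. At
$\beta+sg$ we have $\ell_2\ge\ell_2(\alpha)>R_2$, and $\ell_j>s_0$ for
$j\ne2$. The claim is proved. It also holds with the two walls interchanged.

\medskip\noindent\emph{Step 3: the system.}
Let $K$ be the kernel of Lemma~\ref{lem:machine}, and let $\kappa$ be a large
power of $5$. For $\nu\in\N$, let $a(\nu)$ be the pair of exponents of $2$ and
$3$ in $\nu$. For $Y:\N\to\C^Q$ define
\[
 (\KK Y)(\nu)=\sum_\delta K_{\sigma(a(\nu)),\delta}\,
   Y\bigl(2^{\delta_1}3^{\delta_2}\nu/\kappa^2\bigr)
 \quad\text{if }\kappa^2\mid\nu,
\]
and $(\KK Y)(\nu)=0$ otherwise. This operator has nonnegative coefficients,
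and
\begin{equation}\label{eq:dominate}
 (\KK^t\one)(\nu)=
 \begin{cases}(K^t\one)(a(\nu))&\text{if }\kappa^{2t}\mid\nu,\\
 0&\text{otherwise.}\end{cases}
\end{equation}
By inclusion--exclusion, the indicator of $\sigma(a(\nu))=\sigma$ is a signed
sum of the indicators of $k\mid\nu$, where $k$ runs over the divisors of $6$
that are multiples of $2^{\sigma_1}3^{\sigma_2}$. For each such $k$ and each
$\delta$ allowed by $\sigma$, set $b=\kappa k$ and
$c=2^{\delta_1}3^{\delta_2}k$. Then $c\in\N$, $b\le6\kappa$ and
$c/b\le3/\kappa$. Indexing these pairs by $g=bv_2-cv_1$, we obtain a finite
sum
\begin{equation}\label{eq:expand}
 (\KK Y)(\nu)=\sum_{g:\ \kappa b\,\mid\,\nu}K_g\,
     Y\Bigl(\frac{c\nu}{\kappa b}\Bigr),
\end{equation}
where each $K_g$ is a fixed integer combination of the $K_{\sigma,\delta}$.
Choose $\kappa$ so that all these $g$ are admissible, and so that
$g'=\kappa v_1-v_2$ is admissible with the walls interchanged. Use one $s_0$
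for all of them, and define $J_{g'}$ by means of $Z_2$.

Apply Lemma~\ref{lem:realize} to the block operator $P$ of the equations
\begin{equation}\label{eq:system}
 y^g=S_gy^g+J_gy+f^g,\qquad
 y=S_{g'}y+J_{g'}\sum_gK_gy^g+f.
\end{equation}
Take $R=R_1+h_1$, and let $\eta$ be $\one$ in the component $y$ and zero in
the components $y^g$. This defines the matrices $A_k(\theta)$. The forcing
terms depend locally on $\xi$, and the full state depends locally on $y$, the
$y^g$ and $\xi$.

Fix a coset. For $\nu\in\N$, let $Y(\nu)$ be the value of $y$ at $(0,\nu)$ if
that point lies in $\Gamma_1$, and let $Y(\nu)=0$ otherwise. Suppose that
$\nu\ge\nu_0:=6\kappa^2s_0$. Apply (a) and (b) first to $g'$ at $(0,\nu)$ and
then to each $g$ at $(\nu/\kappa,0)$. By \eqref{eq:expand}, the result is
\begin{equation}\label{eq:return}
 Y(\nu)=\chi(\nu)(\KK Y)(\nu)+F(\nu).
\end{equation}
Here $\chi(\nu)=1$ if $\kappa\mid\nu$, $(0,\nu)\in\Gamma_1$ and
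$(\nu/\kappa,0)\in\Gamma_2$, and $\chi(\nu)=0$ otherwise. The term $F(\nu)$
collects the forcing along the crossings. By (a),
$\norm{F(\nu)}\le C\norm\xi_\infty$, with $C$ independent of the coset.

It remains to treat the points of $\Gamma_1$ with $q<\nu_0$. Every word $w$ in
$P$ has $[w]\in\Z v_1+\Z v_2$, and subtracting $[w]$ lowers
$p\abs{v_2}+q\abs{v_1}$ by the length of $w$. This quantity is bounded below
on $\Omega$ and is at most $\nu_0\abs{v_1}$ at the points in question. There
the Neumann series for \eqref{eq:system} has a bounded number of nonzero
terms, so $\norm y\le C\norm\xi_\infty$, uniformly in the coset. Putting
$\chi(\nu)=0$ and $F(\nu)=Y(\nu)$ for $\nu<\nu_0$, we extend
\eqref{eq:return} and the bound on $F$ to all $\nu\in\N$.

\medskip\noindent\emph{Step 4: the case $N\in H$.}
Since $(\KK Y)(\nu)$ involves only arguments smaller than $\nu$, equation
\eqref{eq:return} gives $Y=\sum_t(\chi\KK)^tF$. By positivity and
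\eqref{eq:dominate}, $\norm{(\chi\KK)^t}\le\norm{K^t}$, which is summable.
Hence $\norm y\le C\norm\xi_\infty$ on all of $\Gamma_1$. Now (a) bounds each
$y^g$ on $\Omega$, and (a) for $g'$ then bounds $y$ on $\Omega$. The system is
therefore Lyapunov stable.

By this bound, radial attractivity need only be checked for finitely supported
$\xi$. The forcing is then finitely supported, and $y$ and the $y^g$ vanish
outside finitely many cosets. Fix one of them. The function $cp+bq$ is
constant along $g$ and tends to infinity with $\abs\alpha$ in $\Omega$. So a
line in direction $g$ through a distant point of $\Omega$ meets $\Omega$ only
in distant points, and the same is true for $g'$. Thus $F(\nu)=0$ for large
$\nu$. As $(\KK Y)(\nu)$ involves only arguments of size at least
$\nu/(3\kappa^2)$, for each fixed $t$ we have $Y=(\chi\KK)^tY$ at all large
$\nu$. It follows that
$\limsup_{\nu}\norm{Y(\nu)}\le\norm{K^t}\norm Y_\infty$, so $Y(\nu)\to0$. Two
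applications of (a) show that the $y^g$ and $y$ tend to zero as
$\abs\alpha\to\infty$. Hence so does $x$.

\medskip\noindent\emph{Step 5: the case $N\notin H$.}
Use the datum of Lemma~\ref{lem:realize}(ii). Then $f^g=0$ and $f\ge0$, with
$f\ge\one$ on $\Gamma_1$. In a fixed coset, $(0,\nu)\in\Gamma_1$ and
$(\nu,0)\in\Gamma_2$ for all large $\nu$. So \eqref{eq:return} and (a) give
$Y(\nu)\ge\one+(\KK Y)(\nu)$ for all $\nu$ beyond some $\nu_1$. Choose
$\nu'>\nu_1$ prime to $30$ and start from $\nu=\nu'\kappa^{2t}$. Iterating
$\KK$ visits only multiples of $\nu'$, and $(\KK^{t+1}Y)(\nu)=0$. By
\eqref{eq:dominate},
\[
 Y(\nu'\kappa^{2t})\ge\sum_{s=0}^t(K^s\one)(0),
\]
which is unbounded in $t$ by Lemma~\ref{lem:machine}(ii). The system is not
Lyapunov stable, and consequently it is not radially attractive.
\end{proof}

\begin{cor}[The ordinary quadrant]\label{cor:quadrant}
For some fixed $n$, no algorithm decides, given $A_1,A_2\in M_n(\Q)$, whether
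every solution of \eqref{eq:quadrant} with bounded boundary data is bounded.
Nor can one decide whether every solution with data tending to zero tends to
zero as $i+j\to\infty$.
\end{cor}

\begin{proof}
The sector spanned by $(1,1)$ and $(2,1)$ has the two oblique walls given by
$\ell_1=\alpha_1-\alpha_2$ and $\ell_2=2\alpha_2-\alpha_1$. The unimodular
substitution $(i,j)=(\ell_1,\ell_2)$ maps $\Omega$ onto $\N^2$ and turns
\eqref{eq:FM} into \eqref{eq:quadrant}, with $\abs\alpha=3i+2j$.
\end{proof}

\begin{cor}[No algebraic criterion]
Let $\cone$ have at least two oblique walls. For all sufficiently large $n$,
no first-order condition on the entries characterizes Lyapunov stability, or
radial attractivity, of real $n\times n$ systems. In particular, neither
property is equivalent to the feasibility of finitely many matrix inequalities
whose entries are polynomials, with rational coefficients, in the data and the
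unknowns.
\end{cor}

\begin{proof}
Pad the matrices of Theorem~\ref{thm:main} with zeros. By Tarski's theorem,
such a condition would decide $H$.
\end{proof}

\section{Comparison with Pringsheim attractivity}\label{sec:comparison}

The two notions of attractivity are distinguished in \cite{BMattr} by a scalar
example. On a sector with two oblique walls they differ much more: we shall
see that the Pringsheim notion remains decidable.

Let $E\subset\{1,\ldots,m\}$, let $\ell$ be an integer linear form on $\Z^E$,
and let $\II\subset\Z$ be an interval. For $z\in\T^E$, define $B(z)$ on
$\ell^\infty(\II;\C^n)$ by
\begin{equation}\label{eq:B}
 (B(z)y)_s=\sum_{k\in E}z_kA_ky_{s-\ell(e_k)},\qquad
 y_s=0\text{ for }s\notin\II.
\end{equation}

\begin{lem}[Boundary modes]\label{lem:modes}
Assume structural stability, and let $\abs\mu\ge1$. Then $\mu-B(z)$ is
Fredholm of index zero, and it is invertible if $\II=\Z$. If $\II=\N$, every
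generalized eigenvector for $\mu$ has a rational generating function without
poles in $\Dbar$.
\end{lem}

\begin{proof}
The symbol $\Phi(\zeta)=\mu-\sum_{k\in E}z_k\zeta^{\ell(e_k)}A_k$ is
invertible on $\T$, and $\Phi^{-1}$ has summable Fourier coefficients. This
settles $\II=\Z$, and finite $\II$ is trivial. On a half-line, the Toeplitz
operator with symbol $\Phi^{-1}$ inverts $\mu-B(z)$ up to finite rank, because
$\Phi$ is a Laurent polynomial. The index is constant on $\abs\mu\ge1$ and
vanishes for large $\mu$. In terms of generating functions,
\begin{equation}\label{eq:chain}
 (\mu-B(z))y=y'\quad\Longleftrightarrow\quad
 \Phi Y-Y'\text{ contains only powers }\zeta^s\text{ with }s\le0.
\end{equation}
Only finitely many such powers can occur. Induction along a Jordan chain shows
that $Y$ is rational with no pole on $\T$. Its coefficients are bounded, so it
has no pole inside $\T$ either.
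\end{proof}

By \eqref{eq:chain}, the existence of a Jordan chain for some $\abs\mu\ge1$,
of given length and with generating functions of given degree bound, is a
first-order statement. It remains so if we also quantify over $z$, or require
that one of the generating functions not be a polynomial. Thus a search over
lengths and degrees finds such a chain whenever one exists.

For $m=2$ and $i=1,2$, let $B_i$ be the operator \eqref{eq:B} with
$E=\{1,2\}$, $\ell=\ell_i$, $\II=\N$ and $z=(1,1)$.

\begin{theo}[Spectral test on a sector]\label{thm:planar}
Let $m=2$. The system \eqref{eq:FM} is attractive if and only if it is
structurally stable and all generalized eigenvectors of $B_1$ and $B_2$ with
eigenvalue $\abs\mu\ge1$ have finite support. It is asymptotically stable if
and only if it is structurally stable and there are no such eigenvalues.
Attractivity is decidable on $\cone$.
\end{theo}

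\begin{proof}
\emph{Necessity.} An attractive system is structurally stable and has
$\norm{L_\alpha}\le C$ at depth greater than some $N$, by
Lemma~\ref{lem:basic}. If it is also Lyapunov stable, we may take $N=0$. Fix
$s>N$ and a bounded sequence $y$. For each $t$, we have
$(B_i^ty)_s=(T^t(y\circ\ell_i))_\alpha$ when $\ell_i(\alpha)=s$ and $\alpha$
is far enough from the other wall. So \eqref{eq:green} gives
$\sum_t\norm{(B_i^ty)_s}<\infty$. For a generalized eigenvector,
$(B_i^ty)_s$ is $\mu^t$ times a polynomial in $t$. If $\abs\mu\ge1$, the
polynomial must vanish, and $y_s=0$.

\emph{Sufficiency.} By Lemma~\ref{lem:modes} and the analytic Fredholm
theorem, the spectrum of $B_i$ in $\abs\mu\ge1$ consists of finitely many
isolated eigenvalues of finite algebraic multiplicity. Let $\Pi_i$ be the
corresponding Riesz projection. Then $\norm{B_i^t(I-\Pi_i)}$ decays
exponentially. By hypothesis, the ranges of $\Pi_1$ and $\Pi_2$ are supported
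in some $[1,N]$, where $N=0$ if both projections vanish. Let $X_t$ be the
maximum of $\norm{x_\alpha}$ over $\abs\alpha\le t$ and $d(\alpha)>N$.

Choose smooth functions $\psi_1,\psi_2$ on $\R^2\setminus\{0\}$, homogeneous
of degree zero, with $\psi_1+\psi_2=1$ and with $\psi_i=1$ near wall $i$. The
form $\ell_i$ vanishes on a nonzero nonnegative vector, so it is injective on
each line $\abs\alpha=t$. Define a sequence $y_i^t$ by placing
$\psi_i(\alpha)x_\alpha$ at position $\ell_i(\alpha)$, for $\alpha\in\Omega$
with $\abs\alpha=t$, and zero elsewhere. For large $t$,
\[
 \norm{y_i^t-B_iy_i^{t-1}}_\infty\le C\norm\xi_\infty+Ct^{-1}X_{t-1}.
\]
Indeed, wall $i$ contributes only boundary data, and $\psi_i$ vanishes near
the other wall. The remaining terms carry a factor
$\psi_i(\alpha)-\psi_i(\alpha-e_k)$, which is $O(1/t)$ and vanishes unless the
depth is comparable to $t$. Summing from a large time $t_0$, we get
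\[
 \norm{(I-\Pi_i)y_i^t}_\infty\le C(t_0)\norm\xi_\infty+Ct_0^{-1}X_t
 \qquad(t\ge t_0),
\]
where the last $C$ does not depend on $t_0$. Beyond position $N$ the sequences
$y_i^t$ and $(I-\Pi_i)y_i^t$ agree. Adding the two estimates and taking $t_0$
large yields $X_t\le C\norm\xi_\infty$ for all $t$. If $N=0$, this is Lyapunov
stability.

In any case, $\tilde x=1_{\{d>N\}}x$ is bounded on $\Z^2$. The array
$f_\alpha=\tilde x_\alpha-\sum_kA_k\tilde x_{\alpha-e_k}$ is bounded and
vanishes at depth greater than $N+\Lambda$. Since
$\tilde x_\alpha=\sum_\beta W_\beta f_{\alpha-\beta}$, attractivity follows
from the decay of $W_\beta$.

\emph{Decidability.} Test structural stability first, and suppose that it
holds. If some generalized eigenvector with $\abs\mu\ge1$ has infinite
support, the search described above finds one. In parallel, search for each
$i$ for integers $N,t$ and the following objects: a $B_i$-invariant space $U$
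of sequences supported in $[1,N]$, and an operator $\Pi$ with range in $U$
that reads only the first $N+t\Lambda$ positions and satisfies
$\norm{B_i^t-\Pi}<1$. For fixed $N,t$ this is a first-order question, since
the absolute row sums of $B_i^t-\Pi$ are constant beyond position
$N+t\Lambda$.

If these objects exist, $B_i$ has spectral radius less than $1$ on
$\ell^\infty/U$, so $U$ contains all generalized eigenvectors with
$\abs\mu\ge1$. Conversely, suppose that the range $U$ of $\Pi_i$ is supported
in $[1,N]$. Choose $t$ with $\norm{B_i^t-B_i^t\Pi_i}<1$, and let $\Pi$ be
truncation to $[1,N+t\Lambda]$ followed by $B_i^t\Pi_i$. Each row of
$B_i^t-\Pi$ is then a row of $B_i^t-B_i^t\Pi_i$ or a truncation of one, so
$\norm{B_i^t-\Pi}<1$. Hence exactly one of the two searches terminates.
\end{proof}

To treat any number of directions, we pass to subsystems. For a face
$F\ne\{0\}$ of $\cone$, possibly $\cone$ itself, let $J$ be the set of walls
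containing $F$, and let $E$ be the set of coordinates that do not vanish
identically on $F$. A \emph{section} at $F$ is a set
\[
 D=\{\beta\in\Z^E:\ell_j(\gamma+\beta)>0\ \ (j\in J)\},\qquad\gamma\in\Z^m.
\]
Let $T_D$ be the analogue of $T$ on $\ell^\infty(D;\C^n)$, formed from the
matrices $A_k$ with $k\in E$. Call $D$ \emph{critical} if $T_D$ has an
eigenvalue with $\abs\mu\ge1$.

\begin{lem}[Reduction to sections]\label{lem:sections}
One has $\rho(T)\ge1$ if and only if some section is critical.
\end{lem}

\begin{proof}
Let $D$ be critical and let $v$ be an integer point in the relative interior
of $F$. For $\beta\in D$ and large $s$, backward paths of length $t$ from
$\alpha=\gamma+\beta+sv$ can meet only the walls in $J$. Those that end in
$\alpha+\Z^E$ use only letters of $E$. So
$\norm{T^t}\ge\norm{T_D^t}\ge1$ for every $t$.

Conversely, let $\rho(T)\ge1$. A spectral value $\mu$ of maximal modulus is an
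approximate eigenvalue. Thus there are $y^s$ and $\alpha^s$ with
$\norm{y^s}_\infty=1$, $\norm{y^s_{\alpha^s}}\ge1/2$ and $(T-\mu)y^s\to0$.
Pass to a subsequence along which each $\ell_j(\alpha^s)$ is constant or tends
to infinity, and let $J$ index the constant ones. For large $s$, the vector
$v=\alpha^s-\alpha^1$ lies in the relative interior of a face $F$, possibly
$\{0\}$, whose set of walls is $J$. Extend $y^s$ by zero and translate
$\alpha^s$ to the origin. A pointwise limit along a further subsequence is a
bounded array $y\ne0$, supported in
\[
 D'=\{\beta\in\Z^m:\ell_j(\alpha^1+\beta)>0\ \ (j\in J)\},
\]
and satisfying $\sum_kA_ky_{\beta-e_k}=\mu y_\beta$ there. By Farkas' lemma,
each coordinate function is a nonnegative combination of the $\ell_j$. For
$k\notin E$, evaluation at $v$ shows that only $j\in J$ occur, so $\beta_k$ is
bounded below on $D'$. Choose a point in the support of $y$ that minimizes
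$\sum_{k\notin E}\beta_k$. On its coset of $\Z^E$, the terms with $k\notin E$
drop out of the equation. As $\mu\ne0$, this excludes $F=\{0\}$, and the
restriction of $y$ to that coset is an eigenvector for a section.
\end{proof}

\begin{theo}[Classification of cones]\label{thm:classification}
Asymptotic stability is decidable on $\cone$ if and only if no point of the
open orthant lies on two walls. If such a point exists, then asymptotic
stability and attractivity are both undecidable, even for a family of matrices
of fixed size that is affine in two rational parameters.
\end{theo}

\begin{proof}
Suppose first that there is no such point. For every face $F\ne\{0\}$, the
forms $\ell_j$, $j\in J$, have rank at most one on $\R^E$. Otherwise, take
$\gamma$ in the interior of $\cone$. A minimal face of the polyhedron
$\{\beta\in\R^E:\ell_j(\gamma+\beta)\ge0\ (j\in J)\}$ contains a point $\beta$
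at which two constraints are equalities. With $v$ in the relative interior of
$F$ and $s$ large, $\gamma+\beta+sv$ would lie on two walls and in the open
orthant. Hence every nonempty section has the form
$D=\{\beta\in\Z^E:\ell(\beta)\in\II\}$, with $\ell$ primitive and $\II$ an
interval.

Assume structural stability. Then $D$ is critical if and only if some $B(z)$
in \eqref{eq:B} has an eigenvalue with $\abs\mu\ge1$. Indeed, an eigenvector
$y$ of $B(z)$ gives the eigenvector $z^{-\beta}y_{\ell(\beta)}$ of $T_D$. If
there is none, each $\mu-B(z)$ is invertible by Lemma~\ref{lem:modes}. After
splitting $\Z^E\cong\ker\ell\times\Z$, the operator $\mu-T_D$ is a convolution
on $\ker\ell$. Its symbol is an operator-valued trigonometric polynomial with
values among the $\mu-B(z)$. The inverse symbol is smooth, so it has summable
Fourier coefficients, and $\mu-T_D$ is invertible.

The algorithm rejects if structural stability fails, and otherwise runs two
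searches. The first enumerates sections and looks for an eigenvalue of some
$B(z)$ with $\abs\mu\ge1$. For finite $\II$ this is a first-order question,
for $\II=\Z$ there is none, and half-lines are handled by \eqref{eq:chain}.
The second looks for $t$ with $\norm{T^t}<1$. This inequality can be tested
exactly, because $\norm{T^t}_\alpha$ depends only on the numbers
$\min(\ell_j(\alpha),t\Lambda+1)$, and integer linear programming determines
which tuples of them occur. By Lemmas~\ref{lem:basic} and~\ref{lem:sections},
exactly one search terminates, and it gives the correct answer.

Now suppose that two walls meet in the open orthant. Then some face of
codimension two has a vector $v\in\N^m$ in its relative interior. It lies on
exactly two walls, say $1$ and $2$. Choose $h,u_1,u_2$ as in
Lemma~\ref{lem:detect}, and words $w^\delta$ with
$[w^\delta]=Lv-\delta_1u_1-\delta_2u_2$ for some large $L$. Apply that lemma
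with $r=2$ and with $B\ge D_i(w^\delta)$ for all $\delta$ and $i=1,2$. Put
\[
 a_i(\alpha)=\Bigl\lfloor\frac{\ell_i(\alpha)-R_i-1}{h}\Bigr\rfloor,\qquad
 Z_\sigma=\sum_{\sigma'\ge\sigma}(-1)^{\abs{\sigma'-\sigma}}V_{w_{\sigma'}},
 \qquad P=\sum_{\sigma,\delta}K_{\sigma,\delta}Z_\sigma V_{w^\delta},
\]
with $K$ from Lemma~\ref{lem:machine}. If $a(\alpha)\notin\N_0^2$, then
$(Py)_\alpha=0$. Otherwise
\[
 (Py)_\alpha=\sum_\delta K_{\sigma(a(\alpha)),\delta}\,
   y_{\alpha-(M+L)v+\delta_1u_1+\delta_2u_2},
\]
except that terms may be deleted within a bounded distance of the other walls.
The point read by the term $\delta$ has counters $a(\alpha)+\delta$. Hence $P$
has nonnegative coefficients and $\norm{P^t}\le\norm{K^t}$. Realize $P$ by
Lemma~\ref{lem:realize}, with $\eta=\one$ and $R=R_1+h$.

If $N\in H$, the series $y=\sum_tP^tf$ converges geometrically. Since $P$ has
finite range and $f$ is supported at bounded depth, the system is
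asymptotically stable. If $N\notin H$, use the datum of
Lemma~\ref{lem:realize}(ii), for which $f\ge\one$ wherever $a=0$. For each
$\alpha$ with $a(\alpha)\in\N_0^2$, we get componentwise
\[
 \liminf_{s\to\infty}y_{\alpha+sv}\ge\sum_t(K^t\one_0)(a(\alpha)),
\]
and the right side has an infinite component. The depth of $\alpha+sv$ is
eventually $\min(\ell_1(\alpha),\ell_2(\alpha))$, which can be arbitrarily
large. So the system is not attractive.
\end{proof}

For example, asymptotic stability is decidable on every planar sector, while
attractivity and asymptotic stability are undecidable on the chamber
$\alpha_1\ge\alpha_2\ge\alpha_3\ge0$.

\section{Conclusion}
For FM systems on rational cones in the orthant, the position of the walls
governs what a stability theory can achieve. One oblique wall is enough to
break the implication from Pringsheim attractivity to Lyapunov stability. Two
make Lyapunov stability and radial attractivity undecidable, even with only
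two indices. Pringsheim asymptotic stability stays decidable until two walls
meet in the open orthant. The matrices in our undecidable families are large,
and we have not tried to find their least possible size. We also leave open
whether Lyapunov stability is decidable on a cone with exactly one oblique
wall.

\end{document}
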